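# Stability of lower Stackelberg equilibria: a direct proof through the follower's replies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caruso, Ceparano and Morgan state that limits of lower Stackelberg equilibria of perturbed bilevel problems are lower Stackelberg equilibria of the original problem. Their argument goes through marginal functions and pessimistic values. First, we show by an example that the statement in their working paper is false as printed: it omits a condition, used tacitly in the proof, ensuring that limits of best replies are feasible. Secondly, with this condition restored, we prove the theorem by a single passage to the limit, without auxiliary lemmas. The argument works in metric spaces and shows that the limit is even a subgame perfect Nash equilibrium outcome. Applied to a constant sequence, it also yields the equality between lower Stackelberg equilibria and such outcomes, when the follower's action sets are compact and both objectives are continuous in his action.

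**Keywords:** Bilevel optimization; Stackelberg game; lower Stackelberg equilibrium; subgame perfect Nash equilibrium; stability under perturbation.

## 1 Introduction

In a bilevel problem a leader chooses an action, and a follower replies by solving an optimization problem that depends on it. When the follower has several best replies, neither pessimistic nor optimistic equilibria need be preserved in the limit of a sequence of perturbed problems. Loridan and Morgan [9] and Dempe [6, Theorem 7.12] proved, for certain classes of perturbations, that the limit points retain a weaker property: the follower replies optimally, and the leader's cost does not exceed her pessimistic value. Following [8], such a pair is called a *lower Stackelberg equilibrium* (LSE for short).

Caruso, Ceparano and Morgan [3] study this concept in its own right and present two theorems.

- *Stability* ([3, Theorem 3.1], their main result). Under convergence assumptions on the constraints and the objectives, a limit of LSEs is an LSE.
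- *Characterization* ([3, Theorem 4.1]). For continuous data and compact action sets of the follower, the LSEs are exactly the outcomes of subgame perfect Nash equilibria (SPNE for short).

The aim of this paper is a simpler proof of the stability theorem. The only earlier proof known to us is the one in [3], which takes two lemmas and three claims to control the pessimistic values of the perturbed problems. We do not estimate these values. For each deviation of the leader we pick, in each perturbed problem, one best reply that deters the deviation up to an error $1/n$. A cluster point of these replies deters it exactly. The characterization theorem then follows by taking a constant sequence.

One correction is unavoidable. As printed, [3, Theorem 3.1] requires only lower convergence of the follower's constraints, and in that form it is false (Example 2.1). We supply the missing feasibility condition in a form that covers every case where the argument of [3] is valid. For closed non-empty constraint sets, and under a non-degeneracy assumption, the condition is also necessary for stability to hold for all data of the leader (Proposition 3.1). The correction and all numbering refer to the May 2024 version of [3]; we make no claim about later versions.

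The ideas we use have clear precedents. Sustaining an outcome by a punishing continuation after each deviation, and taking limits of such continuations, is classical in games of perfect information; see Harris [7] and Börgers [1], and von Stengel and Zamir [11] for leadership games. The closest works are those of Morgan and Patrone [10] and of Caruso, Ceparano and Morgan [2, 4]. From them we take the device of building a strategy out of limits of perturbed replies, with a special choice at the limit action of the leader. In particular, [2, Theorem 3] gives the stability of SPNE-outcomes when the follower's action set does not depend on the leader's action. Those works start from SPNEs of the perturbed games. Our observation is that the device, with an error $1/n$, applies directly to LSEs, which need not be SPNE-outcomes of the perturbed games (Remark 3.2). The characterization theorem has recently been extended to several followers by Caruso, Ceparano and Quartieri [5]. None of these results is used in our proofs.

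Section 2 fixes the setting and discusses the assumptions. Section 3 contains the proof of stability (Section 3.1) and the necessity result (Section 3.2). Section 4 derives the characterization, and Section 5 concludes.

## 2 Starting point: the stability statement and its assumptions

### 2.1 On the equilibrium concepts

Let $U$ and $V$ be metric spaces; in [3], $U=\mathbb R^N$ and $V=\mathbb R^M$. A Stackelberg game $\Gamma=\langle X,\mathcal Y,l,f\rangle$ consists of a set $X\subseteq U$, a set-valued map $\mathcal Y$ from $U$ to $V$, and costs $l,f\colon U\times V\to\mathbb R$ for the leader and the follower, respectively. The follower's best replies to $x$ form the set
$$\Psi(x)=\{y\in\mathcal Y(x)\mid f(x,y)\le f(x,z)\text{ for each }z\in\mathcal Y(x)\}.$$
We use the convention $\sup\emptyset=-\infty$.

**Definition 2.1** ([8, 3]) A pair $(\bar x,\bar y)$ is an *LSE* of $\Gamma$ if $\bar x\in X$, $\bar y\in\Psi(\bar x)$ and
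$$l(\bar x,\bar y)\le v^P:=\inf_{x\in X}\ \sup_{y\in\Psi(x)}l(x,y).$$

**Definition 2.2** A pair $(\bar x,\bar y)$ is an *SPNE-outcome* of $\Gamma$ if $\bar x\in X$ and there exists $\varphi\colon X\to V$ with $\varphi(\bar x)=\bar y$ such that
$$\varphi(x)\in\Psi(x)\quad\text{and}\quad l(\bar x,\bar y)\le l(x,\varphi(x))\qquad\text{for each }x\in X.\tag{1}$$

Every SPNE-outcome is an LSE, since (1) gives $\bar y\in\Psi(\bar x)$ and $l(\bar x,\bar y)\le\sup_{y\in\Psi(x)}l(x,y)$ for each $x\in X$.

### 2.2 On the perturbations

Let $\Gamma_n=\langle X_n,\mathcal Y_n,l_n,f_n\rangle$, for $n\ge1$, be perturbed games, with best replies $\Psi_n$ and pessimistic values $v_n^P$. For a sequence of sets, $\operatorname{Liminf}A_n$ is the set of limits of sequences with $a_n\in A_n$ for all large $n$ (equivalently, for all $n$, when the sets are non-empty). The set $\operatorname{Limsup}A_n$ consists of the limits of sequences with $a_k\in A_{n_k}$ and $n_1<n_2<\cdots$.

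The assumptions printed in [3, Theorem 3.1] are the following.

- $\mathcal H_1$) $\operatorname{Liminf}X_n=X$.
- $\mathcal H_2$) A single compact set contains all the sets $\mathcal Y_n(x)$.
- $\mathcal H_3$) $\mathcal Y(x)\subseteq\operatorname{Liminf}\mathcal Y_n(x_n)$ whenever $x_n\to x$.
- $\mathcal H_4$) $l_n(x_n,y_n)\to l(x,y)$ whenever $(x_n,y_n)\to(x,y)$.
- $\mathcal H_5$) $f_n(x_n,y_n)\to f(x,y)$ whenever $(x_n,y_n)\to(x,y)$.

In [3, Remark 3.3], $\mathcal H_2$) is relaxed to:

- $\widetilde{\mathcal H}_2$) If $x_n\to x$ and $y_n\in\mathcal Y_n(x_n)$ for each $n$, then $(y_n)_n$ has a cluster point in $V$.

Note that $\mathcal H_4$) and $\mathcal H_5$) also hold along subsequences: put $(x,y)$ at the missing indices.

These assumptions do not imply stability.

**Example 2.1** Let $U=V=\mathbb R$, $X_n=X=[0,1]$, $\mathcal Y_n(x)=[0,2]$, $\mathcal Y(x)=[0,1]$, and
$$l_n(x,y)=l(x,y)=y-2x,\qquad f_n(x,y)=f(x,y)=(y-2x)^2.$$
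Then $\mathcal H_1$)–$\mathcal H_5$) hold. For $x\in[0,1]$ we have $\Psi_n(x)=\{2x\}$, so $v_n^P=0$ and the LSEs of $\Gamma_n$ are the pairs $(x,2x)$. On the other hand $\Psi(x)=\{\min(2x,1)\}$, so $v^P=-1$ and the only LSE of $\Gamma$ is $(1,1)$.

Hence no limit of LSEs of $\Gamma_n$ is an LSE of $\Gamma$. The limit $(1,2)$ is infeasible. The limit $(0,0)$ is feasible and optimal for the follower, but violates the inequality in Definition 2.1.

The gap is in [3, Lemma 3.1], which asserts that $\operatorname{Limsup}\Psi_n(x_n)\subseteq\Psi(x)$ whenever $x_n\to x$. Its proof checks the optimality inequality but not membership in $\mathcal Y(x)$. It therefore uses, without stating it, the condition

- $\mathcal F$) $\operatorname{Limsup}\Psi_n(x_n)\subseteq\mathcal Y(x)$ whenever $x_n\to x$.

This condition holds whenever the conclusion of that lemma does, because $\Psi(x)\subseteq\mathcal Y(x)$. It also holds if $(\mathcal Y_n)_n$ is upper convergent to $\mathcal Y$, that is, if $\operatorname{Limsup}\mathcal Y_n(x_n)\subseteq\mathcal Y(x)$ whenever $x_n\to x$.

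Either of $\mathcal H_2$) and $\widetilde{\mathcal H}_2$) provides a cluster point for a sequence of best replies, and $\mathcal F$) makes it feasible. We need only this consequence:

- $\mathcal H_2^*$) If $x_n\to x\in X$, with $x_n\in X_n$ and $y_n\in\Psi_n(x_n)$ for each $n$, then $(y_n)_n$ has a cluster point in $\mathcal Y(x)$.

## 3 Stability of lower Stackelberg equilibria

### 3.1 The direct proof

**Theorem 3.1.** *Assume $\mathcal H_1$), $\mathcal H_2^*$) and $\mathcal H_3$)–$\mathcal H_5$). If $(\bar x_n,\bar y_n)$ is an LSE of $\Gamma_n$ for each $n$ and $(\bar x_n,\bar y_n)\to(\bar x,\bar y)$, then $(\bar x,\bar y)$ is an SPNE-outcome, and hence an LSE, of $\Gamma$.*

*Proof.* By $\mathcal H_1$), $\bar x\in X$. Fix $x\in X$ and, again by $\mathcal H_1$), take $x_n\in X_n$ with $x_n\to x$. The real number $l_n(\bar x_n,\bar y_n)$ is at most $\sup_{y\in\Psi_n(x_n)}l_n(x_n,y)$, so there exists $y_n\in\Psi_n(x_n)$ with
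$$l_n(\bar x_n,\bar y_n)\le l_n(x_n,y_n)+1/n.\tag{2}$$
When $x=\bar x$, we make the particular choice $(x_n,y_n)=(\bar x_n,\bar y_n)$. By $\mathcal H_2^*$), a subsequence of $(y_n)_n$ converges to a point of $\mathcal Y(x)$, which we call $\varphi(x)$. In particular, $\varphi(\bar x)=\bar y$.

Given $z\in\mathcal Y(x)$, assumption $\mathcal H_3$) provides $z_n\in\mathcal Y_n(x_n)$ with $z_n\to z$. Since $y_n\in\Psi_n(x_n)$,
$$f_n(x_n,y_n)\le f_n(x_n,z_n).\tag{3}$$
Let $n\to\infty$ in (2) and (3) along the subsequence. By $\mathcal H_4$) and $\mathcal H_5$),
$$l(\bar x,\bar y)\le l(x,\varphi(x))\qquad\text{and}\qquad f(x,\varphi(x))\le f(x,z).$$
As $z\in\mathcal Y(x)$ is arbitrary, $\varphi(x)\in\Psi(x)$. Thus (1) holds. $\square$

Since $\mathcal F$) and either compactness assumption imply $\mathcal H_2^*$), the stability theorem of [3] is a special case.

**Corollary 3.1** (Theorem 3.1 and Remark 3.3 in [3], with the tacit condition stated). *Assume $\mathcal H_1$), $\mathcal H_3$)–$\mathcal H_5$), $\mathcal F$), and either $\mathcal H_2$) or $\widetilde{\mathcal H}_2$). Then the limit of a convergent sequence of LSEs of the games $\Gamma_n$ is an LSE of $\Gamma$.*

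**Remark 3.1** The proof in [3] establishes, in turn:

1. upper convergence of $(\Psi_n)_n$;
2. that the perturbed pessimistic marginal functions are eventually less than $+\infty$ along suitable sequences;
3. an upper limit inequality for these functions;
4. the inequality $\limsup v_n^P\le v^P$;
5. the conclusion.

The standard argument for step 1 appears above as the limit of (3). Steps 2–4 disappear, along with the case distinctions on infinite values. The reason is that (2) approximates the real number $l_n(\bar x_n,\bar y_n)$ rather than a possibly infinite supremum.

Nor is step 4 implicit in our proof, since it does not follow from the assumptions of Theorem 3.1. Indeed, in Example 2.1 replace $\Gamma_n$ by $\Gamma$ for even $n$. Then $\mathcal H_2^*$) holds, while $\limsup v_n^P=0>-1=v^P$.

**Remark 3.2** The error $1/n$ in (2) cannot be dropped. Let $X_n=X=\{0,1\}$, $\mathcal Y_n(x)=[0,1[$, $\mathcal Y(x)=[0,1]$, $f_n=f=0$ and $l_n(x,y)=l(x,y)=1-x+xy$. The assumptions of Theorem 3.1 hold, and $(0,0)$ is an LSE of each $\Gamma_n$. It is not an SPNE-outcome of $\Gamma_n$, because $l(1,y)<1=l(0,0)$ for each $y\in[0,1[$. So stability results for SPNE-outcomes do not apply to this sequence.

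### 3.2 Necessity of the feasibility condition

The next result plays no part in the proof above. It shows that, in the setting of [3] and outside degenerate cases, no weaker condition on the follower's data can repair the printed statement.

Call $\bar x\in U$ *attainable* if there is a convergent sequence $(\bar x_n,\bar y_n)_n$ with $\bar x_n\to\bar x$ and $\bar y_n\in\Psi_n(\bar x_n)$ for each $n$. This notion depends only on the follower's data, and only attainable actions can occur in limits of LSEs.

**Proposition 3.1.** *Let $U=\mathbb R^N$ and $V=\mathbb R^M$. Fix $\mathcal Y_n,\mathcal Y,f_n,f$ satisfying $\mathcal H_2$), $\mathcal H_3$) and $\mathcal H_5$). Suppose that $\mathcal Y$ has non-empty closed values and that at least two actions are attainable. Then the following are equivalent:*

i) *for all $X_n,X,l_n,l$ satisfying $\mathcal H_1$) and $\mathcal H_4$), every limit of a sequence of LSEs of the games $\Gamma_n$ is an LSE of $\Gamma$;*

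ii) *$\mathcal H_2^*$) holds for all $X_n,X$ satisfying $\mathcal H_1$).*

*Proof.* Theorem 3.1 shows that ii) implies i).

Suppose that ii) fails. Then there are $x_n\to x$ and $y_n\in\Psi_n(x_n)$ such that $(y_n)_n$ has no cluster point in $\mathcal Y(x)$. Since $(y_n)_n$ is bounded and $\mathcal Y(x)$ is non-empty and closed,
$$\delta:=\liminf_{n\to\infty}\operatorname{dist}(y_n,\mathcal Y(x))\in\,]0,+\infty[.$$
Choose an attainable $\bar x\ne x$, with a corresponding sequence $(\bar x_n,\bar y_n)\to(\bar x,\bar y)$, and put $r=\|\bar x-x\|$. Define $X_n=\{\bar x_n,x_n\}$, $X=\{\bar x,x\}$ and the continuous function
$$l(u,y)=\|u-\bar x\|\operatorname{dist}(y,\mathcal Y(x))+\frac\delta2\,\|u-x\|.$$
We have $l(\bar x_n,\bar y_n)\to r\delta/2$ and $\liminf l(x_n,y_n)=r\delta$. Hence there is $n_0$ such that $l(\bar x_n,\bar y_n)\le l(x_n,y_n)$ for $n\ge n_0$.

Set $l_n=l$ for $n\ge n_0$ and $l_n=0$ for $n<n_0$. Then $\mathcal H_1$) and $\mathcal H_4$) hold, and $(\bar x_n,\bar y_n)$ is an LSE of $\Gamma_n$ for each $n$. However, $l(x,\cdot)$ vanishes on $\mathcal Y(x)$, so
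$$v^P\le0<r\delta/2=l(\bar x,\bar y).$$
Thus i) fails. $\square$

## 4 From stability to the characterization of SPNE-outcomes

Theorem 3.1 starts from LSEs and produces an SPNE-outcome. It therefore contains [3, Theorem 4.1] as well, without the continuity in the leader's action assumed there.

**Theorem 4.1.** *Assume that, for each $x\in X$, the set $\mathcal Y(x)$ is compact and the functions $l(x,\cdot)$ and $f(x,\cdot)$ are continuous. Then the LSEs of $\Gamma$ are exactly its SPNE-outcomes.*

*Proof.* We noted in Section 2.1 that SPNE-outcomes are LSEs. For the converse, neither notion depends on the metric, so we may take $U=X$ with the discrete metric, and $\Gamma_n=\Gamma$ for each $n$. Convergent sequences in $U$ are now eventually constant. Hence $\mathcal H_1$) and $\mathcal H_3$) are trivial, $\mathcal H_2^*$) follows from the compactness of $\mathcal Y(x)$, and $\mathcal H_4$), $\mathcal H_5$) follow from the continuity of $l(x,\cdot)$ and $f(x,\cdot)$. Apply Theorem 3.1 to the constant sequence equal to a given LSE. $\square$

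## 5 Conclusions

Once feasibility of limit replies is assumed, the stability of lower Stackelberg equilibria follows from one subsequence extraction for each action of the leader and one passage to the limit in two inequalities. The same argument constructs a strategy of the follower that sustains the limit, so the two theorems of [3] share a single proof. Example 2.1 shows that the feasibility condition cannot be omitted, and Proposition 3.1 gives a setting in which its form $\mathcal H_2^*$) is exactly what stability requires.
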